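# Stability of Stochastic Approximation: A Stepsize Threshold That Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which non-increasing stepsizes with $\sum_n\gamma_n=\infty$ make the adaptively truncated stochastic approximation algorithm of Andrieu, Moulines and Priouret stable for every problem satisfying their Lyapunov and drift conditions. The answer depends on the dimension $d$ of the parameter. Let the drift condition hold for $V^p$, with $p>1$, and let the update and the Markov kernels be Lipschitz in the parameter, in the weighted norms used by these authors. For $d\ge2$ the necessary and sufficient condition is
$$\sum_n\big(n\gamma_n^{pd}\big)^{1/(d-1)}<\infty,$$
and for $d=1$ it is $\gamma_n=O(n^{-1/p})$. For kernels of smoothness $\beta$ we obtain the exact condition when $\beta$ is an integer or $\beta\ge d$, and otherwise the exact power of the logarithm in the threshold. In particular, the stepsize $n^{-1/p}$ works for all problems if and only if $\beta\ge d$. The unstable examples have conditionally symmetric noise and a smooth mean field with one globally asymptotically stable root. The sufficient conditions extend to $p=1$, where the stepsize $1/(n\log n)$ works in every dimension.

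## 1. Introduction

Suppose that a root of $h:\Theta\to\mathbb R^d$ is sought, where $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$ and $\pi_\theta$ is the stationary law of a Markov kernel $P_\theta$. Stochastic approximation (SA) uses the recursion
$$X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot),\qquad \theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n).\tag{1}$$
Its iterates need not remain in a compact set. Building on [3], Andrieu, Moulines and Priouret [1] restart (1) whenever it leaves the current truncation set or makes too large an increment. They prove that the number of restarts has a super-exponential tail and that the iterates converge. Their verifiable assumptions include a Lyapunov function for $h$, a geometric drift condition for a function $V^p$, and $\beta$-Hölder continuity of $\theta\mapsto P_\theta$ in both the $V$-norm and the $V^p$-norm.

For $\gamma_n=n^{-a}$, their stepsize condition requires $a>(p+\beta)/(p+p\beta)$. This means $a>3/4$ when $p=2$ and $\beta=1$. The same threshold appears in [5], which allows $p>1$ and discontinuous $H$, and uses only the $V$-norm. Every $a\in(0,1)$ is covered in [10], under global assumptions that give the noise moments of all orders.

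Sharper results are known for simpler noise. For martingale differences with a $p$-th conditional moment, and a Lipschitz field with a quadratic Lyapunov function, $\sum_n\gamma_n^p<\infty$ suffices, and $n^{-1/p}$ can fail [14]. In contrast, $n^{-1/p}$ works for the scalar Robbins–Monro procedure with i.i.d. errors in $L^p$ [11]; see also [6] for first moments. The problem of characterizing convergence at this critical stepsize is raised in [14, Section 2.6].

We show that the problems of [1] lie between these two cases, at a position determined by $\beta/d$. There are two parts to the result.

The first is a stability theorem (Theorem 4). Put $u_j=2^j\gamma_{2^j}^p$, so that $\sum_n\gamma_n^p<\infty$ means $u\in\ell^1$. For every $p\ge1$, the conclusions of [1] hold if $\beta<d$ is an integer and $u\in\ell^{d/(d-\beta)}$. For non-integer $\beta<d$ we need a slightly smaller Lorentz space. For $\beta\ge d$ it is enough that $u$ be bounded.

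The second is a family of examples (Theorem 5). If $p>1$ and $u\notin\ell^{d/(d-\beta)}$ (read as $\ell^\infty$ when $\beta\ge d$), the algorithm can restart infinitely often with probability one, however fast the truncation sets grow.

Here is the heuristic reason for the dimension. At times $n\approx2^j$, the dangerous values of the noise have size $1/\gamma_{2^j}$. If they carry an amount $m_j$ of the $p$-th moment, then about $u_jm_j$ of them occur. A single noise law has $\sum_jm_j<\infty$, whereas a law varying freely with time only has $\sup_jm_j<\infty$. A law that depends smoothly on $\theta$ in the $V^p$-norm needs a ball of radius $m_j^{1/\beta}$ to build up the amount $m_j$. Disjoint balls in a bounded set satisfy $\sum_jm_j^{d/\beta}<\infty$, and our condition on $u$ is dual to this volume constraint.

Section 2 collects deterministic tools, and Section 3 states the results. Stability is proved in Section 4, and the examples are built in Section 5.

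## 2. Deterministic results

Throughout, $\{\gamma_n,n\ge1\}$ is positive and non-increasing, and $t_n:=\gamma_1+\dots+\gamma_n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. We write $\mathcal W_M=\{\theta\in\Theta:w(\theta)\le M\}$ and use the Lyapunov assumption of [1].

**(A1)** The set $\Theta\subset\mathbb R^d$ is open, $h$ is continuous, and $w:\Theta\to[0,\infty)$ is $C^1$ with $\langle\nabla w,h\rangle\le0$. For some $M_0<M_1$, the set $\mathcal L:=\{\langle\nabla w,h\rangle=0\}$ lies in $\{w<M_0\}$, and $\mathcal W_{M_1}$ is compact. The set $w(\mathcal L)$ is nowhere dense.

For our stepsizes the weighted noise series may diverge. We therefore need versions of Theorems 1 and 2 of [1] over bounded time windows, in the manner of [9]. Let $\mathcal K\subset\Theta$ be compact and $\tau\le\infty$. Consider points $\theta_n\in\mathcal K$, $s\le n<\tau$, with $\theta_n=\theta_{n-1}+\gamma_n[h(\theta_{n-1})+\xi_n]$, and define
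$$\Delta_s=\sup\Big\{\Big|\sum_{n=k+1}^m\gamma_n\xi_n\Big|:\ s\le k\le m<\tau,\ t_m-t_k\le1\Big\}.\tag{2}$$

**Lemma 1.** *Assume (A1).*

*(i) Let $\zeta>0$ and $w(\mathcal L)\cap[M,M+\zeta]=\emptyset$. There is $\delta>0$, depending only on $h,w,\mathcal K,M,\zeta$, such that if $\gamma_{s+1}\le\delta$, $\Delta_s\le\delta$ and $w(\theta_s)\le M$, then $w(\theta_n)\le M+2\zeta$ for $s\le n<\tau$.*

*(ii) If $\tau=\infty$, $\gamma_n\to0$ and $\Delta_n\to0$, then $\operatorname{dist}(\theta_n,\mathcal L)\to0$.*

*Proof.* Let $D\subset\mathcal K\setminus\mathcal L$ be compact. If $\Delta_k\le T^2$ and $0\le t_m-t_k\le2T$, uniform continuity of $h$ gives
$$\theta_m-\theta_k=(t_m-t_k)h(\theta_k)+o(T),$$
uniformly as $T\to0$. For small $T$ it follows that $|w(\theta_m)-w(\theta_k)|\le\zeta$, and that
$$w(\theta_m)\le w(\theta_k)-cT\quad\text{if also }\theta_k\in D\text{ and }t_m-t_k\ge T.\tag{3}$$

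For (i), take $D=\mathcal K\cap\{M\le w\le M+\zeta\}$ and $\delta=T^2$. Cut time into consecutive stretches of duration between $T$ and $2T$. By induction, $w\le M+\zeta$ at the start of each stretch, and hence $w\le M+2\zeta$ throughout.

For (ii), suppose that $\liminf w(\theta_n)<\limsup w(\theta_n)$. Some interval $[M,M+2\zeta]$ strictly between these limits misses $w(\mathcal L)$, which contradicts (i). So $w(\theta_n)$ converges. By (3), the sequence then visits each compact $D\subset\mathcal K\setminus\mathcal L$ only finitely often. ∎

For $\beta>0$, call a map from $\Theta$ to a Banach space *$\beta$-smooth* if it has $k=\lceil\beta\rceil-1$ continuous derivatives and the $k$-th is locally Hölder of exponent $\beta-k$. Thus $1$-smooth means locally Lipschitz. Put $q=d/(d-\beta)$ if $\beta<d$, and $q=\infty$ otherwise. Let $u_1^*\ge u_2^*\ge\cdots$ denote the decreasing rearrangement of $|u|$, and define
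$$\mathcal U=\begin{cases}\ell^q&\text{if $\beta$ is an integer or $\beta\ge d$},\\ \ell^{q,1}=\{u:\sum_kk^{-\beta/d}u_k^*<\infty\}&\text{otherwise.}\end{cases}$$
In both cases $\mathcal U\subset\ell^\infty$ is a Banach space on which shifts have norm at most one.

The next lemma expresses the volume constraint. Its proof applies classical Sobolev and polynomial approximation arguments coordinate by coordinate.

**Lemma 2.** *Let $F=(F_j):\Theta\to\ell^1$ be $\beta$-smooth, let $\mathcal K\subset\Theta$ be compact, and put $m_j=\sup_{\mathcal K}|F_j|$. Then $\sum_j|u_j|m_j<\infty$ for every $u\in\mathcal U$.*

*Proof.* We may assume $\beta\le d$. After multiplication by a cutoff, $F$ is defined on $\mathbb R^d$ and has compact support.

Suppose that $\beta$ is an integer. The derivatives of order $\beta-1$ are Lipschitz into $\ell^1$. Hence $g_j=|\nabla^\beta F_j|$ satisfies $\sum_jg_j\le C$ almost everywhere, and $\sum_j\|g_j\|_1<\infty$. If $\beta=d$, integrating $\partial_1\cdots\partial_dF_j$ gives $m_j\le\|g_j\|_1$. If $\beta<d$, Taylor's formula along rays, averaged over directions, gives
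$$|F_j(\theta)|\le C\int g_j(y)|\theta-y|^{\beta-d}dy\le C\big(R^\beta+R^{\beta-d}\|g_j\|_1\big)$$
for every $R>0$. Taking $R^d=\|g_j\|_1$ yields $m_j^{d/\beta}\le C\|g_j\|_1$. In both cases $m\in\ell^{d/\beta}$, and Hölder's inequality concludes.

Suppose that $\beta$ is not an integer. On each dyadic cube of side $2^{-l}$, let $T_l$ be the Taylor polynomial of $F$ of degree $\lceil\beta\rceil-1$ at the centre, and put $T_{-1}=0$. Then $\|F-T_l\|_{\ell^1}\le C2^{-l\beta}$ everywhere. On a cube, the supremum of a polynomial of bounded degree is at most $C$ times its mean absolute value. Summing over $j$ and over the $O(2^{ld})$ relevant cubes therefore gives
$$\sum_j\sup|T_{l,j}-T_{l-1,j}|\le C2^{l(d-\beta)}.$$
Thus $m_k^*\le C(2^{l(d-\beta)}/k+2^{-l\beta})$ for all $l\ge0$. Choosing $2^{ld}\asymp k$ gives $m_k^*\le Ck^{-\beta/d}$. Finally, $\sum_j|u_j|m_j\le\sum_ku_k^*m_k^*<\infty$. ∎

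For the examples we must pack balls of arbitrary radii so that one coordinate of their centres follows a prescribed order.

**Lemma 3.** *Let $r_1,\dots,r_m>0$ with $\sum_jr_j^d=\ell^d$. There are points $c_j\in[0,4\ell]\times[0,16\ell]^{d-1}$ with decreasing first coordinates, and a set $J$ of indices, such that*
$$\sum_{j\in J}r_j^d\ge\ell^d/2,\qquad |c_i-c_j|\ge2\max(r_i,r_j)\quad(i\ne j\text{ in }J).$$

*Proof.* Scale so that $\ell=1$. Lay adjacent intervals of lengths $4r_j^d$ from right to left in $[0,4]$, and use their midpoints as first coordinates. If $d=1$, keep all indices.

If $d\ge2$, choose the other coordinates independently and uniformly in $[0,16]$. Delete $j$ if some $i\ne j$ has $r_i\ge r_j$ and $|c_i-c_j|<2r_i$. For a fixed $i$, the intervals of the indices that it can delete lie within $4r_i$ of its midpoint. These indices therefore satisfy $\sum_jr_j^d\le2r_i$. Each is deleted by $i$ with probability at most $(r_i/4)^{d-1}$. The expected deleted weight is at most $\sum_i2r_i(r_i/4)^{d-1}\le1/2$. ∎

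## 3. Markov noise and adaptive truncations

### 3.1. Drift conditions

For $W\ge1$, let $L_W$ be the space of measurable functions on the state space $\mathsf X$ with $\|f\|_W=\sup|f|/W<\infty$. We use the same notation for the induced norms of operators and measures. Fix $p\ge1$ and $\beta>0$, and put $\beta_0=\min(\beta,1)$.

**(DRI)** Each $P_\theta$ is $\psi$-irreducible and aperiodic, and there is $V:\mathsf X\to[1,\infty)$ with the following properties.

1. For each compact $\mathcal K\subset\Theta$ there are $\lambda<1$, $B<\infty$, $\delta>0$, a set $\mathsf C$ and a probability $\nu$ such that, for $\theta\in\mathcal K$,
$$P_\theta V^p\le\lambda V^p+B1_{\mathsf C},\qquad P_\theta(x,\cdot)\ge\delta\nu\quad(x\in\mathsf C).$$
2. The map $\theta\mapsto H_\theta=H(\theta,\cdot)$ is $\beta_0$-smooth into $L_V$, and $\theta\mapsto P_\theta$ is $\beta_0$-smooth into the operators on $L_V$.
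3. The map $\theta\mapsto P_\theta$ is $\beta$-smooth into the operators on $L_{V^p}$.

For $p\ge2$ and $0<\beta\le1$, this is condition (DRI) of [1].

We recall its standard consequences. Let $W\in\{V,V^p\}$ and $\Pi_\theta f=\pi_\theta(f)$. By Jensen's inequality and [13, Theorem 16.0.1], $\|P_\theta^l-\Pi_\theta\|_W$ decays geometrically. Put $R_\theta=\sum_{l\ge0}(P_\theta^l-\Pi_\theta)$, so that $R_\theta-P_\theta R_\theta=I-\Pi_\theta$. For $\theta$ near $\theta'$ we have the perturbation identities (see [7])
$$\pi_\theta=\pi_{\theta'}[I-(P_\theta-P_{\theta'})R_{\theta'}]^{-1},\qquad R_\theta=(I-P_\theta+\Pi_\theta)^{-1}-\Pi_\theta .$$
Since inversion is analytic, $\Pi_\theta$, $R_\theta$ and $P_\theta R_\theta$ are $\beta_0$-smooth in both norms, and $\pi_\theta$ is $\beta$-smooth in the $V^p$-norm. The condition $\|P_\theta^l-\Pi_\theta\|_W<1/2$ is open in $\theta$. So on each compact set, for some $\rho<1$,
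$$\|P_\theta^l-\Pi_\theta\|_W\le C\rho^l.\tag{4}$$

### 3.2. The algorithm

Choose compact sets $\mathcal K_k\subset\operatorname{int}\mathcal K_{k+1}$ with union $\Theta$, a set $\mathsf K\subset\mathsf X$, and a positive non-increasing sequence $\{\varepsilon_n\}$. The algorithm of [1] consists of runs $k=0,1,\dots$. Run $k$ starts at an index $s_k$ from a point of $\mathsf K\times\mathcal K_0$. It follows (1) until $\theta_n\notin\mathcal K_k$ or $|\theta_n-\theta_{n-1}|>\varepsilon_n$. The starting points and the indices $0=s_0<s_1<\cdots$ are determined by the earlier runs. Let $\kappa$ be the number of runs that end. As in [1], we require
$$\sup_{\mathsf K}V<\infty,\qquad\mathcal K_0\subset\mathcal W_{M_0}.\tag{5}$$

### 3.3. Main results

For $j\ge0$ put $B_j=\{n:2^j\le n<2^{j+1}\}$ and
$$u_j=2^j\gamma_{2^j}^p,\qquad u_j^\varepsilon=2^j\max_{n\in B_j}\Big(\frac{\gamma_n}{\min(\varepsilon_n,1)}\Big)^p.$$
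The two sequences coincide when $\varepsilon_n\equiv1$.

**Theorem 4.** *Assume (A1), (DRI) with $p\ge1$ and $\beta>0$, and $u^\varepsilon\in\mathcal U$.*

*(i) For the recursion (1), started at any index and point, $\operatorname{dist}(\theta_n,\mathcal L)\to0$ almost surely on the event that $\{\theta_n\}$ stays in a compact subset of $\Theta$.*

*(ii) Under (5), the algorithm satisfies $\mathbb P(\kappa\ge k)=O(\varrho^k)$ for every $\varrho>0$, and its iterates converge to $\mathcal L$ almost surely.*

**Theorem 5.** *Suppose that either*

*(a) $p>1$ and $u\notin\ell^q$, or*

*(b) $p=1$, $\gamma_n=1/n$, $d\ge2$ and $\beta<d$.*

*Let $\mathcal K_0\subset\mathbb R^d$ be compact; if $\beta<d=1$, let it be a single point. There is a problem on $\Theta=\mathbb R^d$ satisfying (A1), (DRI) and $\mathcal K_0\subset\mathcal W_{M_0}$ for which (1), started at any index from any point of $\mathsf X\times\mathcal K_0$, is almost surely unbounded. Consequently $\kappa=\infty$ almost surely, for all choices of the other ingredients of the algorithm.*

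*In this problem $h$ is $C^\infty$ and has a globally asymptotically stable zero. Moreover $\mathsf X=\mathbb R$, the law $P_\theta(X,\cdot)=\pi_\theta$ is symmetric, and $H(\theta,X)=h(\theta)+X\mathbf e$, where $\mathbf e$ is the last coordinate vector.*

Call $\{\gamma_n\}$ *admissible* for $(d,p,\beta)$ if, for some $\{\varepsilon_n\}$, we have $\kappa<\infty$ almost surely whenever (A1), (DRI) and (5) hold.

**Corollary 6.** *In (i)–(iii), let $p>1$.*

*(i) If $\beta$ is an integer or $\beta\ge d$, admissibility is equivalent to $u\in\ell^q$. For finite $q$ this means $\sum_nn^{q-1}\gamma_n^{pq}<\infty$.*

*(ii) For any $\beta>0$ and $a\ge0$, the sequence $n^{-1/p}(\log en)^{-a}$ is admissible if and only if $\beta\ge d$ or $ap>1-\beta/d$.*

*(iii) A sequence is admissible for all $d$ and all $\beta>0$ if and only if $u\in\ell^r$ for every $r>1$.*

*(iv) For $p=1$, the sequence $1/(n\log en)$ is admissible for all $d$ and $\beta$. The sequence $1/n$ is admissible if $\beta\ge d$, and is not if $d\ge2$ and $\beta<d$.*

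*Proof.* Apply the two theorems, with $\varepsilon_n\equiv1$ in Theorem 4. Use Cauchy condensation in (i), $u_j\asymp j^{-ap}$ in (ii) and (iv), and the inclusion $\ell^r\subset\ell^{q,1}$ for $r<q$ in (iii). ∎

For example, take $p=2$ and Lipschitz kernels. The exact condition is $\gamma_n=O(n^{-1/2})$ on the line and $\sum_nn\gamma_n^4<\infty$ in the plane.

For non-integer $\beta<d$, we do not decide the sequences with $u\in\ell^q\setminus\ell^{q,1}$. We also give no full characterization for $p=1$. The root in our dimension-dependent examples is degenerate, as (A1) allows.

## 4. Bounds on the fluctuations

We work under the assumptions of Theorem 4. We first replace the stepsizes by a regular majorant. Put
$$\tilde u_j=\sum_{i\ge0}2^{-|i-j|/2}u_i^\varepsilon,\qquad b_j=(2^{-j}\tilde u_j)^{1/p},\qquad a_n=b_j\quad(n\in B_j).$$
Then $\tilde u\in\mathcal U$ and
$$b_{j+1}^p\le2^{-1/2}b_j^p,\qquad\gamma_n\le a_n\min(\varepsilon_n,1),\qquad a_n\le Cn^{-1/p}.\tag{6}$$
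Fix $\alpha\in(0,\beta_0)$, with $\alpha\le p-1$ if $p>1$. Set
$$r=1+\alpha,\qquad\Psi(z)=\min(z^{p+\alpha},z^{1/2})\le z^p,\qquad z_n=a_nV(X_n).$$

Fix a compact $\mathcal K\subset\Theta$ and $\eta\in(0,1)$. Start (1) at an index $s\ge1$ from $(x,\theta)\in\mathsf X\times\mathcal K$. Let $\tau$ be the first $n>s$ at which $z_n>\eta$ or the update leaves $\mathcal K$. For $n\ge\tau$, freeze the parameter at $\theta_n=\theta_{\tau-1}$ and let the chain continue. This frozen process is adapted to the natural filtration $\{\mathcal F_n\}$, and
$$|\theta_n-\theta_{n-1}|\le C\gamma_nV(X_n)1_{\{z_n\le\eta\}}.\tag{7}$$
The drift condition and Jensen's inequality give, for $1\le p'\le p$ and $n\ge k$,
$$\mathbb E[V^{p'}(X_n)\mid\mathcal F_k]\le\lambda^{(n-k)/p}V^{p'}(X_k)+C.\tag{8}$$
Below, $e_s$ denotes a deterministic quantity that tends to zero as $s\to\infty$ and does not depend on $(x,\theta)$. We use the Poisson equation method of [2] twice, first to count large values and then to average the noise.

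**Lemma 7.** *For all small enough $\eta$, the frozen process satisfies $\sum_{n\ge s}\mathbb E\Psi(z_n)\le e_sV^p(x)$.*

*Proof.* Let $f_j=\Psi(b_jV)$. Since $b_j$ decreases geometrically,
$$\sum_jb_j^{-p}f_j=V^p\sum_j\min\{(b_jV)^\alpha,(b_jV)^{1/2-p}\}\le CV^p.$$
So $\theta\mapsto(b_j^{-p}\pi_\theta f_j)_j$ is the image of $\pi_\theta$ under a linear map that is bounded from the $V^p$-norm to $\ell^1$. It is therefore $\beta$-smooth, and Lemma 2 applied to $\tilde u$ gives
$$\sum_j2^j\sup_{\theta\in\mathcal K}\pi_\theta f_j<\infty.\tag{9}$$

Fix $j$ and put $F_\theta=P_\theta R_\theta f_j$. In the $V^p$-norm, both $F_\theta$ and its $\beta_0$-Hölder constant on $\mathcal K$ are at most $Cb_j^p$. For $n\in B_j$ with $n>s$, the Poisson equation gives
$$\mathbb E[\Psi(z_n)-\pi_{\theta_{n-1}}f_j]=\mathbb E[F_{\theta_{n-1}}(X_{n-1})-F_{\theta_n}(X_n)]+\mathbb E[(F_{\theta_n}-F_{\theta_{n-1}})(X_n)].$$
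By (7), the last term is at most
$$C\,\mathbb E[z_n^{p+\beta_0}1_{\{z_n\le\eta\}}]\le C\eta^{\beta_0-\alpha}\,\mathbb E\Psi(z_n),$$
with $C$ independent of $\eta$ and $j$. For small $\eta$ it can be absorbed on the left. Summing over $n$ and using (8), we obtain
$$\sum_{n\in B_j,\ n>s}\mathbb E\Psi(z_n)\le2^{j+1}\sup_{\mathcal K}\pi_\theta f_j+Cb_j^pV^p(x).$$
Sum over the blocks that meet $(s,\infty)$, using (6) and (9), and add $\Psi(z_s)\le a_s^pV^p(x)$. ∎

Let $\xi_n=H(\theta_{n-1},X_n)-h(\theta_{n-1})$ and define $\Delta_s$ by (2).

**Proposition 8.** *For all small enough $\eta$ and every $\delta>0$,*
$$\mathbb P\Big(\sup_{n\ge s}z_n>\eta\ \text{ or }\ \Delta_s>\delta\Big)\le e_sV^p(x).$$

*Proof.* Lemma 7 and Markov's inequality handle the first event. We may therefore assume $z_s\le\eta$.

Put $n_0=s$, and let $n_{i+1}$ be the first index with $t_{n_{i+1}}\ge t_{n_i}+1$. Define
$$I_i=\{n_i,\dots,n_{i+1}\},\qquad v_n=\gamma_nV(X_n)1_{\{n<\tau\}},\qquad Q_i=\sum_{n\in I_i}v_n^r.$$
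Take $N=1$ if $p=1$, and an integer $N>p/\alpha$ if $p>1$. In both cases $rN\ge p+\alpha$, so
$$v_n^{rN}+\log^{rN}(1+z_n)\le C\Psi(z_n).\tag{10}$$
We claim that
$$\sum_i\mathbb EQ_i^N\le e_sV^p(x).\tag{11}$$

For $p=1$ this follows from (10) and Lemma 7. For $p>1$ we use Garsia's lemma [4, VI.99]. It states that if finitely many adapted variables $U_n\ge0$ and a variable $Y\ge0$ satisfy $\mathbb E[\sum_{n\ge k}U_n\mid\mathcal F_k]\le\mathbb E[Y\mid\mathcal F_k]$ for all $k$, then $\mathbb E(\sum_nU_n)^N\le N^N\mathbb EY^N$. By (8), for $k\in I_i$,
$$\mathbb E\Big[\sum_{n\in I_i,\ n\ge k}v_n^r\,\Big|\,\mathcal F_k\Big]\le C(v_k^r+\gamma_{n_i}^\alpha).$$
We may thus take $Y=C(\max_{I_i}v_n^r+\gamma_{n_i}^\alpha)$, which gives
$$\mathbb EQ_i^N\le C\sum_{n\in I_i}\mathbb E\Psi(z_n)+C\gamma_{n_i}^{\alpha N}.$$
Now (11) follows from Lemma 7 and (6).

Next put
$$H_{n,\theta}=H_\theta1_{\{a_nV\le1\}},\qquad g_{n,\theta}=R_\theta H_{n,\theta},\qquad G_{n,\theta}=P_\theta g_{n,\theta}.$$
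In the $V$-norm these functions are bounded and $\alpha$-Hölder on $\mathcal K$, uniformly in $n$. Also $|H_{n,\theta}|\le C/a_n$, so (4) gives
$$a_n|g_{n,\theta}|\le C\sum_{l\ge0}\min(\rho^la_nV,1)\le C\log(1+a_nV).\tag{12}$$
Let $D_n=g_{n,\theta_{n-1}}(X_n)-G_{n,\theta_{n-1}}(X_{n-1})$, a martingale difference. For $s<n<\tau$,
$$\begin{aligned}\xi_n={}&D_n+[G_{n,\theta_{n-1}}(X_{n-1})-G_{n,\theta_n}(X_n)]\\&+(G_{n,\theta_n}-G_{n,\theta_{n-1}})(X_n)+\pi_{\theta_{n-1}}(H_{n,\theta_{n-1}}-H_{\theta_{n-1}}).\end{aligned}$$
Each sum in (2) lies within two consecutive windows $I_i$. We bound the contributions of the four terms in turn.

*First term.* Let $M_i^*$ be the largest norm of a partial sum of $\gamma_nD_n1_{\{n\le\tau\}}$ over $n_i<n\le n_{i+1}$. For $n<\tau$ we have $|\gamma_nD_n|\le C(v_{n-1}+v_n)$. At $n=\tau$ we use (12). Since $r\le2$, the square function is at most $CQ_i^{1/r}+C\max_{I_i}\log(1+z_n)$. The Burkholder–Davis–Gundy inequality, (10), (11) and Lemma 7 give
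$$\sum_i\mathbb E(M_i^*)^{rN}\le e_sV^p(x).$$
The contribution to $\Delta_s$ is at most $4\sup_iM_i^*$.

*Second term.* The function $G_{n,\theta}$ depends on $n$ only through its block $B_j$. Summation by parts bounds the contribution by $C\sup_iQ_i^{1/r}+CZ$, where
$$Z=\sum_{n\ge s}\big(\gamma_n-\gamma_{n+1}+\gamma_n1_{\{n+1\text{ is a power of }2\}}\big)V(X_n).$$
By (6) and (8), $\mathbb EZ\le e_sV(x)$.

*Third term.* By (7), it contributes at most $C\sup_iQ_i$.

*Fourth term.* It contributes at most $C\sup_{\mathcal K}\pi_\theta(V1_{\{a_sV>1\}})$, which tends to zero by Dini's theorem.

Markov's inequality and a union bound over $i$ finish the proof. ∎

*Proof of Theorem 4.* (i) Let $E$ be the event that (1) stays in a fixed compact set $\mathcal K$. By the drift condition, the expectation of $V^p(X_s)$ on the event of no exit up to $s$ is bounded in $s$. Apply Proposition 8 at time $s$, using the Markov property. On $E$, the inequality $\sup_{n\ge s}z_n\le\eta$ forces $\tau=\infty$. Hence the original recursion satisfies $\mathbb P(E,\Delta_s>\delta)\to0$ for every $\delta>0$. Since $\Delta_s$ is non-increasing, it tends to zero almost surely on $E$. Apply Lemma 1(ii), and exhaust $\Theta$ by compact sets.

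(ii) Take $\mathcal K=\mathcal W_{M_1}$, $M=M_0$ and $\zeta=(M_1-M_0)/3$, and let $\delta$ be given by Lemma 1(i). When $z_n\le\eta$, an update from a point of $\mathcal K$ has size at most $C\eta\min(\varepsilon_n,1)$. Choose $\eta$ so small that such an update passes the increment test and cannot lead from $\mathcal W_{M_0+2\zeta}$ to the complement of $\mathcal K$.

Start from $\mathsf K\times\mathcal K_0$ at a large index $s$. Outside the event of Proposition 8, Lemma 1(i) keeps the iterates in $\mathcal W_{M_0+2\zeta}$ before $\tau$. It follows that $\tau=\infty$ and that every increment test is passed.

For large $k$ we have $\mathcal K_k\supset\mathcal K$, and always $s_k\ge k$. So the conditional probability that run $k$ ends is at most $\sup_{s\ge k}e_s\sup_{\mathsf K}V^p$, which tends to zero. This proves the tail bound. Part (i) applies to the last run. ∎

## 5. Unstable examples

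We prove Theorem 5. The auxiliary notation is independent of Section 4. We always take $V(X)=1+|X|$.

Suppose first that $u$ is unbounded. Choose $1\le j_1<j_2<\cdots$ with $u_{j_k}\ge2^k$. Let $h(\theta)=-\theta$. Let the $X_n$ be i.i.d. and symmetric, with $|X_n|=k/\gamma_{2^{j_k}}$ with probability $2^{-j_k}$, and any remaining mass at zero. Then $\mathbb E|X_n|^p=\sum_kk^p/u_{j_k}<\infty$, so (A1) and (DRI) hold. With probability at least $1-e^{-1/2}$, independently over $k$, some $n\in(2^{j_k-1},2^{j_k}]$ has $\gamma_n|X_n|\ge k$. Hence (1) is almost surely unbounded.

From now on $u$ is bounded, so $\beta<d$ and $\gamma_n\le Cn^{-1/p}$. We place rare large jumps in disjoint small balls near the root. (Jumps on disjoint intervals are used for another purpose in [12, Proposition T.1].) We then build an autonomous field that brings the iterates to each ball at the times when its jumps are dangerous.

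### 5.1. The noise

Put $W_j=\{n:2^{j-2}<n\le2^{j-1}\}$ and $\sigma_j=\log t_{2^{j-1}}$. There is an infinite set $J_0$ with $\sum_{J_0}u_j^q=\infty$ such that, for $j<j'$ in $J_0$, we have $\sigma_j\ge1$ and
$$u_j\ge c\sigma_j^{-2},\qquad\#\{i\in J_0:i\le j\}\le C\sigma_j,\qquad\sigma_j+\sigma_j^{-3}\le\log t_{2^{j'-2}}.\tag{13}$$
In case (b), take the large powers of $8$. In case (a), take the large $j$ of one parity with $u_j\ge j^{-2}$, choosing the parity so that the series diverges. To check (13) in this case, note that $t_{2^j}\le C2^{j(1-1/p)}$. For $j\in J_0$, both $t_{2^{j-1}}-t_{2^{j-2}}$ and $t_{2^j}-t_{2^{j-1}}$ are at least $j^{-2}2^{j(1-1/p)}/4$. Thus $\sigma_j\asymp j$ and
$$\sigma_j+\sigma_j^{-3}\le\log t_{2^j},\tag{14}$$
which gives (13).

Let $\Lambda=(2\cdot8^\beta)^q$. Split $J_0$ into consecutive finite groups $G_1,G_2,\dots$, ending $G_k$ as soon as $S_k:=\sum_{G_k}u_j^q\ge\Lambda^k$. For $j\in G_k$ set
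$$r_j=8^{-k}(u_j^q/S_k)^{1/d}.$$
Apply Lemma 3 to $G_k$ with $\ell=8^{-k}$, and add $3\cdot8^{-k}$ to the first coordinate of every centre. Let $J_k\subset G_k$ be the retained set, and put $J=\bigcup_{k\ge1}J_k$.

The centres $c_j$, $j\in J$, tend to zero and have decreasing positive first coordinates. The inequality $|c_i-c_j|\ge2\max(r_i,r_j)$ also holds across groups. Since $1+q\beta/d=q$, the numbers $r_j^\beta u_j$ are proportional to $r_j^d$ within a group. Therefore
$$\sum_{j\in J_k}r_j^\beta u_j\ge\tfrac12\,8^{-k\beta}S_k^{1/q}\ge2^{k-1}.\tag{15}$$
For $j\in G_k$ with $k\ge2$, we have $\Lambda^{k-1}\le C|G_{k-1}|\le C\sigma_j$ and $S_k\le\Lambda^k+C$. With (13), this gives a constant $D>1$ such that
$$r_j\ge c\sigma_j^{1-D}.\tag{16}$$

For $j\in J_k$ define
$$A_j=k/\gamma_{2^j},\qquad\rho_j=\tfrac12\gamma_1^pr_j^\beta A_j^{-p}\le\tfrac12,$$
and let $\nu_j$ be uniform on $\{A_j\le|X|\le2A_j\}$. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. Set
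$$\pi_\theta=\delta_0+\sum_{j\in J}\rho_j\,\varphi\Big(\frac{\theta-c_j}{r_j}\Big)(\nu_j-\delta_0).\tag{17}$$
When $d=1$, replace $\theta$ by $|\theta|$ on the right.

We have $\|\rho_j(\nu_j-\delta_0)\|_{V^p}\le Cr_j^\beta$. So the derivatives of order $i<\beta$ of the $j$-th term are $O(r_j^{\beta-i})$. Its derivative of order $\lceil\beta\rceil-1$ has the required Hölder exponent, with a constant independent of $j$. The supports are disjoint, so the differentiated series converge uniformly, and a difference between two points involves at most two terms. Hence $\pi_\theta$ is $\beta$-smooth in the $V^p$-norm.

Also $\pi_\theta\ge\delta_0/2$ and $B:=\sup_\theta\pi_\theta V^p<\infty$. Thus (DRI) holds for any smooth $h$, with $\lambda=1/2$ and $\mathsf C=\{V^p\le2B\}$. This remains true if terms are deleted from (17). Finally, by (15),
$$|W_j|\rho_j\le C,\qquad\sum_{j\in J_k}|W_j|\rho_j\ge c\,2^kk^{-p}\to\infty.\tag{18}$$

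### 5.2. The mean field

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, omitting $y$ when $d=1$. Let $j^+$ be the successor of $j$ in $J$. Let $\omega$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\sigma>0$, define the curve $\Gamma=(\Gamma_1,\Gamma_2)$ by
$$\Gamma(\sigma)=(\sigma^{-D},0)+c_{\min J}+\sum_{j\in J}(c_{j^+}-c_j)\,\omega\big(\sigma_j^3(\sigma-\sigma_j)\big).$$
The transition intervals are disjoint by (13). As $\sigma\to\infty$, the curve tends to zero and each of its derivatives grows at most polynomially. Moreover $\Gamma_1\ge\sigma^{-D}$ and $\Gamma_1'\le-D\sigma^{-D-1}$. So $\Gamma_1$ has a smooth decreasing inverse $S$ on $(0,\infty)$, and near zero each derivative of $S$ is bounded by a power of $S$.

Put $Y(x)=\Gamma_2(S(|x|))$ and $Y(0)=0$. This function is bounded and continuous. Let $a=\min(p-1,1)/(2p)$ in case (a) and $a=1/4$ in case (b), so that $0<a\le1/4$. For small $x>0$ set
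$$h_1(x)=\Gamma_1'(S(x))e^{-S(x)},\qquad b(x)=e^{-aS(x)}.$$
The functions $h_1$, $b$ and $bY$, and all their derivatives, tend to zero as $x\downarrow0$. Extend $h_1$ to a smooth odd function and $b$ to a smooth even function, in such a way that
$$0<-\gamma_1h_1(x)/x\le\tfrac12,\qquad0<\gamma_1b(x)\le\tfrac12\qquad(x\ne0).$$
Choose a smooth function $\chi$ with $0\le\gamma_1\chi\le1/2$ that is positive exactly on the open set $\{|y|>2|Y(x)|\}$. The mean field is the $C^\infty$ map $h=(h_1,h_2)$, where
$$h_2(x,y)=b(x)(Y(x)-y)-\chi(x,y)y.$$

Along its flow, $|x|$ decreases to zero, and $|y|$ cannot increase while $|y|\ge|Y(x)|$. So the origin is stable and forward orbits are bounded. Their limit sets are compact invariant subsets of $\{x=0\}$. On that hyperplane $|y|$ strictly decreases unless $y=0$. Hence the origin is globally asymptotically stable.

By Kurzweil's converse theorem [8], such a field has a smooth proper function $w\ge0$ with $\langle\nabla w,h\rangle<0$ off the origin. Thus (A1) holds with $\mathcal L=\{0\}$ and arbitrarily large $M_0$. After translating the problem, we may assume $\mathcal K_0\subset\{x>0\}$.

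We will also use the following contraction, valid for $0<\gamma\le\gamma_1$:
$$|y+\gamma h_2(x,y)-Y(x)|\le(1-\gamma b(x))|y-Y(x)|.\tag{19}$$
Indeed, the vector on the left is $(1-\gamma b)(y-Y-\mu y)$, with $\mu=\gamma\chi/(1-\gamma b)\in[0,1]$. When $\mu>0$ we have $2\langle y,y-Y\rangle\ge|y|^2$, so $|y-Y-\mu y|\le|y-Y|$.

The first coordinate serves as a clock, whatever the starting index.

**Lemma 9.** *Let $x_s>0$ and $x_n=x_{n-1}+\gamma_nh_1(x_{n-1})$ for $n>s$. Then $S(x_n)=\log t_n+O(t_n^{-1/2})$. For all large $j\in J$,*
$$|(x_{n-1},Y(x_{n-1}))-c_j|\le r_j/4\qquad(n\in W_j).\tag{20}$$
*If $d=1$, then also, for all large $j\in J$,*
$$x_{n-1}<c_j-r_j\qquad(n>2^j).\tag{21}$$

*Proof.* Since $t_n\to\infty$, we have $x_n\downarrow0$. Near zero, $T=e^S$ satisfies $T'=1/h_1$ and $|h_1'|\le T^{-1/2}$. So on $[x_n,x_{n-1}]$, the ratio $h_1/h_1(x_{n-1})$ is $1+O(T(x_{n-1})^{-1/2})$. Consequently
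$$T(x_n)-T(x_{n-1})=\gamma_n\big[1+O(T(x_{n-1})^{-1/2})\big].$$
This gives first $T(x_n)\sim t_n$ and then $T(x_n)=t_n+O(t_n^{1/2})$, which is the first assertion. It implies
$$(x_n,Y(x_n))=\Gamma(S(x_n))=\Gamma(\log t_n)+O(t_n^{-1/3}).$$

For $n\in W_j$, the number $\log t_{n-1}$ lies in $[\sigma_j-\log2,\sigma_j]$. By (13), all transitions with index below $j$ are then complete. Thus $\Gamma(\log t_{n-1})=c_j+O(\sigma_j^{-D})$, and (16) yields (20).

If $d=1$ we are in case (a), and (14) gives $x_{2^j}=c_{j^+}+o(r_j)$. Since $c_{j^+}\le c_j-2r_j$ and $x_n$ decreases, (21) follows. ∎

### 5.3. Instability in dimension at least two

Fix the starting index and point; constants may depend on them. The noise does not act on the first coordinate, so Lemma 9 applies to it.

Fix $R>0$ and let $\zeta$ be the first index with $|\theta_n|>R$. There is $R'$ such that $|\gamma_nX_n|\le R'$ on $\{\zeta>n\}$. Put
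$$m_n=\mathbb E[|y_n-Y(x_n)|^2;\zeta>n],\qquad v_n=\sup_\theta\int(\gamma_nX)^21_{\{|\gamma_nX|\le R'\}}\pi_\theta(dX).$$
The sequence $m_n$ is bounded. By Lemma 9 and the polynomial bounds on $\Gamma'$ and $S'$,
$$b_n:=b(x_{n-1})\sim t_n^{-a},\qquad|Y(x_n)-Y(x_{n-1})|\le C\gamma_nt_n^{-1/2}.$$
To bound $m_n$, replace $X_n$ by $X_n1_{\{|\gamma_nX_n|\le R'\}}$, and then enlarge $\{\zeta>n\}$ to $\{\zeta>n-1\}$. The truncated noise is conditionally centred, by symmetry. So (19) and convexity of the square give
$$m_n\le(1-\gamma_nb_n)m_{n-1}+\frac{C\gamma_n}{t_nb_n}+v_n.\tag{22}$$

Let $j\in J$ be large and put $t=e^{\sigma_j}$. We claim that
$$v_n\le C\gamma_nt^{-2a}\qquad\text{whenever }t/4\le t_n\le t.\tag{23}$$
In case (a), this follows from $v_n\le C\gamma_n^{\min(p,2)}$ and $\gamma_n\le Cn^{-1/p}\le Ct_n^{-1/p}$. In case (b), we have $t\asymp j$ and $c2^{j/4}\le n\le2^{j-1}$. The terms $i\ge j$ of (17) do not contribute, because $\gamma_nA_i>R'$. The other terms have $i\le j/8$, so
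$$v_n\le C\gamma_n^2\max_{i\in J,\ i<j}A_i\le C\gamma_nj2^{-j/8}.$$
This proves (23).

On this range, (22) becomes $m_n\le(1-c\gamma_nt^{-a})m_{n-1}+C\gamma_nt^{-2a}$. For $n\in W_j$ we have $t_{n-1}\ge t/2$, so iteration gives
$$m_{n-1}\le C\exp(-ct^{1-a})+Ct^{-a}\le Ce^{-a\sigma_j}.$$
Let $N_j$ count the $n\in W_j$ with $|\theta_{n-1}-c_j|>r_j/2$. By (18), (20) and Chebyshev's inequality,
$$\mathbb E[\rho_jN_j;\zeta=\infty]\le Ce^{-a\sigma_j}r_j^{-2}$$
for large $j$. The right side is summable over $J$, by (13) and (16). Using (18) again, almost surely on $\{\zeta=\infty\}$,
$$\sum_j\sum_{n\in W_j}\mathbb P(|X_n|\ge A_j\mid\mathcal F_{n-1})\ge\sum_j\rho_j(|W_j|-N_j)=\infty,$$
where the sums run over large $j\in J$.

By the conditional Borel–Cantelli lemma, infinitely many of these events occur. For $j\in J_k$, each gives $\gamma_n|X_n|\ge k$. This contradicts $|\gamma_nX_n|\le R'$. Thus $\zeta<\infty$ almost surely, for every $R$.

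### 5.4. Instability in dimension one

Here the jumps disturb the clock. We leave $h$ unchanged, but keep in (17) only groups $J_{k_1},J_{k_2},\dots$, spaced widely enough for the clock to recover. The starting point is the single point of $\mathcal K_0$.

Suppose that $k_1<\dots<k_{m-1}$ are chosen. Let $\theta_n'$ be the recursion with only these groups, started at an index $s\le m$. Its noise is bounded and its noise law is Lipschitz in $\theta$. So Theorem 4(i) applies, with $\beta=d=1$ and $\varepsilon_n\equiv1$. Almost surely, $\theta_n'$ is either unbounded or tends to zero.

Almost surely it never equals zero, because jumps have densities and steps without a jump preserve the sign. If it tends to zero, it is eventually noise-free, and Lemma 9 applies to $|\theta_n'|$. We can therefore choose $k_m\ge3m$, larger than its predecessors, with the following property. For every $s\le m$, with probability at least $1-1/m$, one of these two alternatives holds:

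1. The path $\theta_n'$ leaves $[-m,m]$ by time $2^{\min J_{k_m}}$.
2. The path $|\theta_n'|$ satisfies (20) and (21) for every $j\in J_{k_m}$.

Let $\theta_n$ be the recursion with all the chosen groups. Since the supports in (17) are disjoint, it can be coupled with $\theta_n'$ as follows. Given the path $\theta'$, independently at each time $n$, an additional term $j$ fires with probability $\rho_j\varphi((|\theta_{n-1}'|-c_j)/r_j)$. The two paths agree until the first firing, at which $X_n$ is drawn from $\nu_j$.

Suppose that the first firing comes from term $j$ at a time $n\le2^j$. Then $\gamma_n|X_n|\ge k_m\ge3m$. As $\gamma_n|h(\theta)|\le|\theta|/2$, the path $\theta$ cannot stay in $[-m,m]$.

Under the first alternative, $\theta$ therefore leaves $[-m,m]$, either together with $\theta'$ or through such a firing. Under the second, (21) shows that every firing up to time $2^{\max J_{k_m}}$ has $n\le2^j$. By (20), the conditional probability that there is no firing by that time is at most $\exp(-\sum_{J_{k_m}}|W_j|\rho_j)$. Hence, for each fixed $s$,
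$$\mathbb P\Big(\sup_n|\theta_n|\le m\Big)\le\frac1m+\exp\Big(-\sum_{j\in J_{k_m}}|W_j|\rho_j\Big)\longrightarrow0$$
by (18). So the recursion is almost surely unbounded.

In all cases, every run of the algorithm almost surely ends, and therefore $\kappa=\infty$. This completes the proof of Theorem 5. ∎

## References

[1] C. Andrieu, É. Moulines, and P. Priouret. Stability of stochastic approximation under verifiable conditions. In *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, Seville, 2005. Full version: *SIAM J. Control Optim.*, 44:283–312, 2005. Numbering refers to the conference version.

[2] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica Ser. A*, 29:914–926, 1986.

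[4] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

[5] G. Fort, É. Moulines, A. Schreck, and M. Vihola. Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.*, 54:866–893, 2016.

[6] C. A. Goodsell and D. L. Hanson. Almost sure convergence for the Robbins–Monro process. *Ann. Probab.*, 4:890–901, 1976.

[7] N. V. Kartashov. *Strong Stable Markov Chains*. VSP, 1996.

[8] J. Kurzweil. On the inversion of Ljapunov's second theorem on stability of motion. *Amer. Math. Soc. Transl. Ser. 2*, 24:19–77, 1963.

[9] H. Kushner and D. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[10] C. K. Lauand and S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

[11] G. Li. Almost sure convergence of stochastic approximation procedures. *Statistica Sinica*, 4:361–372, 1994.

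[12] X. Li and W. B. Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.

[13] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[14] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.
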